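# Fast ILPO: Orientation pooling of arbitrary volumetric patterns in near-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

To recognize a spatial pattern of unknown orientation, one maximizes its correlation with the data over all rotations, at every voxel. This operation is the hard-max convolution of ILPO-Net, and also the six-dimensional search used in template matching and rigid docking. For $N^3$ voxels and a pattern of radius $L$, Fourier and Wigner methods need at least order $N^3L^3$ operations. Here, we show that the factor $L^3$ can be removed. A randomized algorithm returns the pooled response and a nearly optimal rotation at every voxel in time $N^3(\epsilon^{-1}\log N)^{O(1)}$, where $\epsilon$ is the error in the normalized correlation. The data and the pattern are arbitrary. In particular, two volumes can be rigidly aligned in near-linear time, with a guarantee relative to the global optimum. The proof rests on a new multilinear inequality on the group of rigid motions. We also show that a polylogarithmic dependence on $1/\epsilon$ would yield an $\tilde O(n^{4/3})$ algorithm for $(\max,+)$-convolution.

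## 1 Introduction

Volumetric data rarely come in a preferred orientation. A lesion in a scan, a ribosome in a tomogram, or a motif in a protein may appear at any position and in any rotation. A detector of such patterns has to account for six degrees of freedom, although its input and output have only three.

Zhemchuzhnikov and Grudinin [1] turned this detector into a network layer. Their ILPO convolution correlates the data with all rotations of an arbitrary filter and then pools over the rotations. They identified its central computational challenge as avoiding a separate 3D convolution for each rotation. Their Wigner expansion replaces rotations by harmonic coefficients. However, a filter of linear size $L$ has about $L^3$ such coefficients, as many as it has distinguishable orientations, and their experiments therefore use small filters.

This paper shows that the cost of rotational invariance need not grow with the number of orientations. At any fixed accuracy, detecting an arbitrary pattern in all orientations costs the same as detecting it in one, up to logarithmic factors. The result is asymptotic, and we make no claim about practical running times.

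## 2 Related Work

Group convolutions [2] and steerable networks [3] store orientations in their feature maps. Locally invariant networks [1, 4] pool over them after each convolution. The maximum of an inner product over a group is also studied as *max filtering* [5], mainly for its separation and stability properties. We can distinguish three directions in the work on computing it.

The first direction accelerates the exhaustive search. Katchalski-Katzir et al. [6] used one fast Fourier transform (FFT) per rotation, and Kovacs and Wriggers [7] applied the FFT to the rotations themselves. Rangan et al. [8] factorized the translation kernel in 2D. These methods produce a score for every pose, and in our setting there are about $N^3L^3$ poses.

The second direction exploits favorable inputs. Multiresolution search [9] prunes poses using low-pass bounds. Frequency marching [10] refines a coarse rotational search and has a conditional guarantee. Tensorial template matching [11] replaces the maximum by a score built from a fixed number of correlations. None of these is known to combine worst-case accuracy with near-linear time.

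The third direction uses random sampling. Korman et al. [12] matched general images with additive error using few pixel queries, but their algorithm enumerates the transformations. Andoni et al. [13] found shifts of random sequences in sublinear time. One can also treat patches and rotated filters as unrelated vectors and apply a closest-pair algorithm [14]. The saving in the exponent then vanishes as $\epsilon\to0$.

Several of our tools have known origins. The decoder adapts the Goldreich–Levin and Kushilevitz–Mansour tree search [15, 16], and decoding from sums of sampled frequencies appears in [17]. The separation of transverse and nearly coplanar frequencies follows the idea of Bourgain and Guth [18]. We implement it with a variational argument resembling affine shape adaptation [19]. We also use hypercube partitions [20] and Seidel's method for finding witnesses [21].

Our contributions are:

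1. To our knowledge, the first near-linear algorithm with a worst-case additive guarantee for orientation pooling, and for maximizing the correlation of two volumes over rigid motions;
2. An inequality showing that three transverse parts of the spectrum rarely respond at the same pose;
3. A reduction from $(\max,+)$-convolution to high-precision orientation pooling.

## 3 Theory

### 3.1 Problem statement

A *voxel function* with $d$ channels is a map $\mathbb R^3\to\mathbb R^d$ that is constant on the unit cubes centered at $\mathbb Z^3$. The data $f$ is a voxel function supported on an $N\times N\times N$ grid. The filter $g$ is a voxel function supported in the ball of integer radius $L$ about the origin, where $2\le L\le N$. The response and its hard-max pooling are

$$
h(\Delta,R)=\int_{\mathbb R^3}\langle f(\Delta+r),g(Rr)\rangle\,dr,
\qquad
h^*(\Delta)=\max_{R\in SO(3)}h(\Delta,R).
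\tag{1}
$$

This is the operator defined in [1]. We measure errors against the local Cauchy–Schwarz bound

$$
E(\Delta)=\|g\|_2\,\|f\|_{L^2(B(\Delta,3L))}\ \ge\ |h(\Delta,R)|.
$$

We count real arithmetic operations. Elementary functions, uniform random numbers, and the rounding of numbers of size $(N/\epsilon)^{O(1)}$ have unit cost.

A block of $L^3$ voxels has about $L^6$ poses, and we can afford only about $L^3$ operations. Visiting only the large responses raises two difficulties.

1. There may be too many of them. A windowed plane wave matches itself under all shifts in a block and all rotations about its wave vector, which gives about $L^4$ large responses.
2. Different parts of the spectrum vary on differently shaped regions, and their contributions may cancel. Their maxima cannot be computed separately and then combined.

### 3.2 Method

Write $e(x)=\exp(2\pi ix)$, and let $dR$ be the Haar probability measure. For $a,b\in L^2(\mathbb R^3;\mathbb C^d)$ of unit norm and a set of frequencies $W$, define the *partial response*

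$$
h_W(t,R)=\int_W\langle a(\xi),b(R\xi)\rangle\,e(t\cdot\xi)\,d\xi .
\tag{2}
$$

If $a$ and $b$ are the Fourier transforms of the data and the filter, then $h_{\mathbb R^3}=h$.

A *frame* is an invertible matrix $M=(v_1,v_2,v_3)$ whose columns are frequencies. Its three *boxes* are

$$
\Pi_i(M,c)=v_i+M[-c,c]^3,\qquad i=1,2,3.
$$

The partial responses of these boxes change little on position cells of volume proportional to $1/|\det M|$. Theorem 4.3 shows that the poses where all three are large also have measure $O(1/|\det M|)$. Hence an average rotation has only a bounded number of such cells, however elongated the frame is. We show that every large response can be traced to one of a few frames.

The method has four steps:

1. **Frequency sampling.** Draw a polylogarithmic number of frequencies from the power spectrum of the data, and form all frames from them.
2. **Listing.** For each frame and each rotation, find the cells where all three boxes respond.
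3. **Local reconstruction.** Estimate the response at a pose from the frequencies in a parallelepiped containing all frames that respond there.
4. **Orientation pooling.** Combine the lists by an inclusion–exclusion formula with eight terms per frame.

Appendix A proves the inequality. Appendices B–E construct the algorithm, and Appendix F gives the reduction.

## 4 Results

### 4.1 Complexity of orientation pooling

**Theorem 4.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. For any $f$, $g$ and $0<\epsilon<1/2$, it runs in time*

$$
d\,N^3\,(\epsilon^{-1}\log N)^C
$$

*and returns a number $H(\Delta)$ and a rotation $R_\Delta$ for every voxel $\Delta$ of the grid. With probability at least $1-1/N$, all voxels satisfy*

$$
|H(\Delta)-h^*(\Delta)|\le\epsilon E(\Delta),
\qquad
h(\Delta,R_\Delta)\ge h^*(\Delta)-\epsilon E(\Delta).
$$

The bound is uniform in the filter radius, and the maximum is over the continuous rotation group. Since the output has $N^3$ entries, the dependence on $N$ is optimal up to logarithmic factors.

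### 4.2 Rigid alignment

**Corollary 4.2.** *Let $f$ and $g$ be voxel functions on cubic grids of $n$ voxels. In time $dn(\epsilon^{-1}\log n)^{O(1)}$ one can find, with high probability, a rigid motion whose correlation is within $\epsilon\|f\|_2\|g\|_2$ of the maximum over all rotations and all real translations.*

The exhaustive FFT search for this problem takes about $n^2$ operations.

### 4.3 Joint responses

**Theorem 4.3.** *There are absolute constants $0<c_0<1$ and $C$ such that, for all $a,b$ of unit norm, every frame $M$, and all measurable $W_i\subseteq\Pi_i(M,c_0)$,*

$$
\int_{SO(3)}\int_{\mathbb R^3}\big|h_{W_1}^2h_{W_2}h_{W_3}\big|^2\,dt\,dR\le\frac{C}{|\det M|}.
$$

The constant does not depend on the shape of the frame. This uniformity lets us treat beams, sheets and isotropic textures together.

### 4.4 High precision

The $(\max,+)$-convolution of sequences $A$ and $B$ is the sequence $\max_{i+j=k}(A_i+B_j)$. It is a standard source of conditional lower bounds [22].

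**Theorem 4.4.** *Suppose that the values $H(\Delta)$ of Theorem 4.1 can be computed for $d=2$ in time $N^\kappa\log^{O(1)}(N/\epsilon)$, where $\kappa\ge3$. Then, in the same model of computation, the $(\max,+)$-convolution of two sequences of $n$ integers in $[0,U]$ can be computed in randomized time $n^{(\kappa+1)/3}\log^{O(1)}(nU)$.*

Replacing $1/\epsilon$ by $\log(1/\epsilon)$ in Theorem 4.1 would thus give the exponent $4/3$. This is below even the decision-tree exponent $3/2$ of Bremner et al. [23].

## 5 Discussion and Conclusion

The exponent $C$ produced by our proof is very large, mainly because we enumerate polyhedral subsets of the frequency sample. The error is relative to the local energy, so very faint patterns require a small $\epsilon$. Reducing $C$ is the main obstacle to practical use.

Proposition E.3 computes arbitrary sums over a rotation grid, and so it also covers $L^p$ and log-sum-exp pooling on that grid. It does not cover the ratio-type softmax of [1], which is not uniformly continuous in the response.

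To conclude, the six-dimensional response of an arbitrary volumetric pattern can be approximated by an object of essentially three-dimensional size. This object can be found and pooled in near-linear time.

# Appendix

Below, $C$ denotes absolute constants, and $x\lessapprox y$ means $x\le(\epsilon^{-1}\log N)^Cy$. It suffices to obtain an error $O(\epsilon)$ for all $\epsilon$ below a small absolute constant.

## A Upper bound of the joint response

Fix a frame $M$. Put $D=|\det M|$, $\Pi_i=\Pi_i(M,c_0)$ and $\Pi_4=\Pi_1$.

**Lemma A.1.** *Let $c_0$ be a sufficiently small absolute constant. For $\xi_1,\dots,\xi_4\in\mathbb R^3$, let $\Omega$ be the set of pairs $(R,R')$ with*

$$
(R\xi_1,R'\xi_2,R\xi_3,R'\xi_4)\in\Pi_1\times\Pi_2\times\Pi_3\times\Pi_4 .
$$

*If $\varphi,\varphi'\ge0$ have integrals at most $1$, then*

$$
\iint_\Omega\varphi(R\xi_1+R'\xi_2)\,\varphi'(R\xi_3+R'\xi_4)\,dR\,dR'\le CD^{-2}.
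$$

*Proof.* Denote the four rotated vectors by $u_1,\dots,u_4$. In right-invariant coordinates, the derivative of $(R,R')\mapsto(u_1+u_2,u_3+u_4)$ is

$$
(\omega,\omega')\mapsto(\omega\times u_1+\omega'\times u_2,\ \omega\times u_3+\omega'\times u_4).
$$

Let $J(u)$ be its determinant. At $u=(\mathbf e_1,\mathbf e_2,\mathbf e_3,\mathbf e_1)$ the image is

$$
(-\omega_3',\ \omega_3,\ \omega_1'-\omega_2,\ \omega_2,\ \omega_3'-\omega_1,\ -\omega_2'),
$$

so $|J|=1$. Choose $c_0$ so that $|J|\ge1/2$ on the boxes of the identity frame.

The identity $M\omega\times Mz=(\det M)M^{-T}(\omega\times z)$ gives

$$
J(Mz_1,\dots,Mz_4)=(\det M)^2J(z_1,\dots,z_4).
$$

Hence $|J|\ge D^2/2$ on $\Omega$.

The preimages in $\Omega$ of a point of $\mathbb R^6$ are nonsingular solutions of twelve quadratic orthogonality equations and six linear equations in eighteen unknowns. By Bézout's theorem there are at most $2^{12}$ of them. The area formula now gives the claim. ∎

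**Lemma A.2.** *Let $W_j\subseteq\Pi_j$, with $W_4=W_1$. Put $F_{j,R}(u)=1_{W_j}(u)|a(u)||b(Ru)|$ and $\Phi_R=F_{1,R}*F_{2,R}*F_{3,R}*F_{4,R}$. Then*

$$
\int\|\Phi_R\|_2^2\,dR\le C/D .
$$

*Proof.* Write $a_j=1_{W_j}|a|$, and replace $b$ by $|b|$. Set

$$
G_R=F_{1,R}*F_{2,R},\quad G_R'=F_{3,R}*F_{4,R},\quad
w=(a_1^2*a_2^2)^{1/2},\quad w'=(a_3^2*a_4^2)^{1/2}.
$$

Then $\|w\|_2,\|w'\|_2\le1$. By Cauchy–Schwarz, $G_R\le w\beta_R$, where $\beta_R^2=(b\circ R)^2*(b\circ R)^2$ has integral $1$. Hölder's inequality gives

$$
\int G_R^{4/3}\le\int(G_Rw)^{2/3}\beta_R^{2/3}\le\Big(\int G_Rw\Big)^{2/3}.
$$

The same holds for $G_R'$ and $w'$. By Young's inequality,

$$
\|\Phi_R\|_2^2\le\|G_R\|_{4/3}^2\|G_R'\|_{4/3}^2\le\int G_Rw\int G_R'w'.
$$

The integral of the right side over $R$ is

$$
I=\int\prod_{j=1}^4a_j(u_j)\;w(u_1+u_2)\,w'(u_3+u_4)\Big[\int\prod_{j=1}^4b(Ru_j)\,dR\Big]du .
$$

By Cauchy–Schwarz in $R$, the square of the bracket is at most

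$$
\Lambda(u)=\iint b(Ru_1)^2\,b(R'u_2)^2\,b(Ru_3)^2\,b(R'u_4)^2\,dR\,dR'.
$$

Cauchy–Schwarz in $u$ then yields

$$
I^2\le\int_{\Pi_1\times\dots\times\Pi_4}w(u_1+u_2)^2\,w'(u_3+u_4)^2\,\Lambda(u)\,du .
$$

Substitute $\xi=(Ru_1,R'u_2,Ru_3,R'u_4)$ and invert both rotations. Lemma A.1, with $\varphi=w^2$ and $\varphi'=w'^2$, bounds the result by $CD^{-2}\int\prod_jb(\xi_j)^2d\xi=CD^{-2}$. ∎

*Proof of Theorem 4.3.* The Fourier transform of $h_{W_1}^2h_{W_2}h_{W_3}$ in $t$ is bounded in modulus by $\Phi_R$. Apply Plancherel's theorem and Lemma A.2. ∎

## B Discretization of the voxelized data

Cut the grid into $O(N^3/L^3)$ blocks of side at most $L$. For each block, keep only the voxels of $f$ that meet the $L$-neighborhood of its voxel centers. This preserves the responses on the block. The retained voxels lie in $B(\Delta,3L)$ for every $\Delta$ in the block.

If the retained data or the filter is zero, so is the response. Otherwise, move a voxel center of the block to the origin, shrink space by $3L$, and normalize both functions. Now $f$ and $g$ have unit norm and are supported in the unit ball. The voxel centers of the block form a set $\mathcal T$ of at most $L^3$ points in that ball. It remains to treat one block in time $\lessapprox dL^3$ with absolute error $O(\epsilon)$.

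Put $K=L/\epsilon^2$ and $\delta=1/\lceil1/\epsilon\rceil$.

**Lemma B.1.** *In time $\lessapprox dL^3$ one can compute:*

1. *functions $a,b$ of unit norm, constant on a grid of cubes of side $\delta$ and supported in $|\xi|\le K$, such that $|h-h_{\mathbb R^3}|\le C\epsilon$ everywhere;*
2. *a set $\mathcal R_0$ of $\lessapprox L^3$ rotations such that $\max_{R\in\mathcal R_0R_*}h(t,R)\ge h^*(t)-C\epsilon$ for all $t$ and all $R_*\in SO(3)$.*

*Proof.* Suppose a rigid motion $T$ moves each point of the ball of radius $2$ by at most $s\le1$. Then $g(Tx)\ne g(x)$ only if both $x$ and $Tx$ are within $s$ of a voxel face. Such points fill a fraction $O(Ls)$ of each voxel, so

$$
\|g\circ T-g\|_2^2\le CLs.
\tag{3}
$$

The same holds for $f$. An Euler grid of step $\epsilon^2/L$ therefore gives the second item.

Averaging (3) over translations of length at most $1/K$ and using Plancherel's theorem gives $\int_{|\xi|>K/2}|\hat f|^2\le CL/K=C\epsilon^2$. Parseval's identity on a cube of side $1/\delta$ gives

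$$
\delta^3\sum_{k\in\mathbb Z^3}|\hat f(\delta k+u)-\hat f(\delta k)|^2=\int|e(-u\cdot x)-1|^2|f(x)|^2dx\le4\pi^2|u|^2 .
$$

Replace $\hat f$ by its value at the center of each grid cube, discard the cubes not contained in $|\xi|\le K$, and normalize. The result $a$ satisfies $\|a-\hat f\|_2\le C\epsilon$. The values $\hat f(\delta k)$ are explicit sinc factors times the entries of a zero-padded discrete Fourier transform of side $3L/\delta$. Construct $b$ from $g$ in the same way. ∎

From now on, $\mathcal R=\mathcal R_0R_*$ with $R_*$ Haar random. Each element of $\mathcal R$ is then Haar distributed. Define

$$
d\mu=|a|^2d\xi,\qquad y_R(\xi)=\frac{\langle a(\xi),b(R\xi)\rangle}{|a(\xi)|^2}.
$$

We can sample from $\mu$ in logarithmic time and evaluate $y_R$ in time $O(d)$. Moreover,

$$
h_W(t,R)=\mathbb E_\mu\big[1_W(\xi)\,y_R(\xi)\,e(t\cdot\xi)\big],\qquad \mathbb E_\mu|y_R|^2\le1.
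\tag{4}
$$

Since $\mu$ is a mixture of uniform measures on cubes of side $\delta$,

$$
\text{for every unit vector }n,\text{ the variable }n\cdot\xi\text{ has density at most }2/\delta .
\tag{5}
$$

## C Existence of a responding frame

Put $c=c_0/12$.

**Lemma C.1.** *There is a number $0<\theta\le\epsilon$, depending only on $L$ and $\epsilon$, with $1/\theta\lessapprox1$ and the following property. If $X$ is measurable and $|h_X(t,R)|\ge\epsilon$, there are parallelepipeds $Q_1,Q_2,Q_3$ such that:*

1. *$|h_{X\cap Q_i}(t,R)|\ge\theta$ for each $i$;*
2. *any points $v_i\in Q_i$ form a frame $M$, and $Q_i\subseteq\Pi_i(M,c)$.*

*Proof.* Multiply the integrand of $h_X$, extended by zero outside $X$, by a constant of modulus one and take its real part. This gives a real function $F$ with $\int F\ge\epsilon$ and $\int|F|\le1$. Set

$$
s=121\,\delta^{-2}\epsilon^{-4},\qquad \eta=\frac{\epsilon}{12\ln(4sK^2/\epsilon)}.
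$$

Over the symmetric matrices $0\prec\Sigma\preceq sI$, maximize

$$
\int F(\xi)\exp(-\xi^T\Sigma\xi)\,d\xi+\eta\ln\det\Sigma .
$$

A maximizer exists, because the objective tends to $-\infty$ as $\Sigma$ becomes singular. At $\Sigma_0=\epsilon I/(4K^2)$ the integral is at least $3\epsilon/4$. The second term can exceed its value at $\Sigma_0$ by at most $\epsilon/4$. So the integral is at least $\epsilon/2$ at the maximizer.

Suppose the maximizer had eigenvalue $s$, with unit eigenvector $n$. By Cauchy–Schwarz and (5), the square of the integral would be at most

$$
\mathbb E_\mu\exp(-2s(n\cdot\xi)^2)\le\frac2\delta\sqrt{\frac\pi{2s}}<\frac{\epsilon^2}4 .
$$

Hence the maximizer is interior and the gradient vanishes. With $z=\Sigma^{1/2}\xi$ and $A(z)=\exp(-|z|^2)zz^T$, this reads

$$
\int F(\xi)A(z)\,d\xi=\eta I .
\tag{6}
$$

The function $A$ is Lipschitz, and $\|A(z)\|\le\min(1,|z|^{-2})$. Partition the $z$-space into cubes of side $\gamma=c_1\eta^{5/2}$, where $c_1$ is a small absolute constant. Let $J=O(\eta^{-9})$ be the number of cubes meeting the ball $|z|\le2/\sqrt\eta$. For such a cube $Q$, let $z_Q$ be its center and $F(Q)$ the integral of $F$ over its preimage. Call $Q$ *heavy* if $|F(Q)|\ge\theta:=\eta/(4J)$.

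In (6), discard the cubes missing the ball, replace $A(z)$ by $A(z_Q)$ on the others, and discard those that are not heavy. Each of these three changes has norm at most $\eta/4$. For every unit vector $n$ we obtain

$$
\sum_{Q\text{ heavy}}|F(Q)|\,(n\cdot z_Q)^2\ge\eta/4 .
$$

Since $\sum|F(Q)|\le1$, some heavy cube has $|n\cdot z_Q|\ge\sqrt\eta/2$.

Choose three heavy cubes in turn, each time taking $n$ orthogonal to the earlier centers. The matrix $Z$ of their centers has $|\det Z|\ge\eta^{3/2}/8$ and columns of length $O(\eta^{-1/2})$. Thus $\|Z^{-1}\|\le C\eta^{-5/2}$.

For small $c_1$, any points $z_i'$ of the three cubes form a matrix $Z'$ with $\|Z'^{-1}\|\le2C\eta^{-5/2}$, and the $i$th cube lies in $z_i'+Z'[-c,c]^3$. These inclusions are preserved by the linear map $\Sigma^{-1/2}$. Take $Q_1,Q_2,Q_3$ to be the preimages of the three cubes. ∎

## D Listing of the joint responses

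Let $\mathbb G=\prod_{i=1}^3\mathbb Z/q_i\mathbb Z$, where each $q_i$ is a power of two. Write $\chi_k(\nu)=e(\sum_ik_i\nu_i/q_i)$.

**Lemma D.1.** *A sequence $\nu_1,\dots,\nu_S\in\mathbb G$ can be preprocessed in time $O((S+|\mathbb G|)\log|\mathbb G|)$ to support the following query. Given $\alpha,p\in(0,1/2)$ and access to complex numbers $x_s$ with $|x_s|\le1$, put*

$$
H(k)=\frac1S\sum_{s=1}^Sx_s\chi_k(\nu_s).
$$

*With probability at least $1-p$, the query returns a list containing every $k$ with $|H(k)|\ge\alpha$, in time*

$$
\big(\alpha^{-1}\log(|\mathbb G|/p)\big)^{O(1)}\Big(1+\sum_k|H(k)|^2\Big).
$$

*Proof.* Fix subgroups $\mathbb G=\mathbb G_0\supset\mathbb G_1\supset\dots\supset\{0\}$, obtained by halving one factor at a time. At level $j$, sort the indices $s$ into buckets according to the character that $\nu_s$ defines on $\mathbb G_j$. There are at most $|\mathbb G_j|$ buckets. This is the preprocessing.

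For a bucket $B$, put $p_B=|B|/S$, and let $H_B$ be the part of the sum $H$ with $s\in B$. Then $|H_B|\le p_B$, and $|H_B|$ is constant on cosets of $\mathbb G_j$. Call $B$ *large* if $p_B\ge\alpha/(2|\mathbb G_j|)$, and define

$$
U_j(k)=\sum_{B\text{ large}}\frac{|H_B(k)|^2}{p_B}.
$$

This function on cosets has three properties.

First, the remaining buckets contribute at most $\alpha/2$ to $H$. By Cauchy–Schwarz, $|H(k)|\ge\alpha$ implies $U_j(k)\ge\alpha^2/4$.

Second, the functions $H_B$ are orthogonal on $\mathbb G$, so

$$
\sum_{k\in\mathbb G/\mathbb G_j}U_j(k)\le\frac2\alpha\sum_{k\in\mathbb G}|H(k)|^2 .
$$

Third, draw $s$ uniformly, and then draw $s'$ uniformly from its bucket $B$. Then $U_j(k)$ is the mean of $1_{\{B\text{ large}\}}x_s\overline{x_{s'}}\chi_k(\nu_s-\nu_{s'})$. By Hoeffding's inequality, $O(\alpha^{-4}\log(|\mathbb G|/p))$ samples estimate it within $\alpha^2/16$, with failure probability at most $p/(2|\mathbb G|)$.

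Descend the binary tree of cosets, keeping those whose estimate is at least $3\alpha^2/16$. The tree has fewer than $2|\mathbb G|$ nodes, so all estimates are accurate with probability at least $1-p$. By the first property, no required $k$ is lost. By the second, at most $16\alpha^{-3}\sum_k|H(k)|^2$ cosets survive at each level. ∎

Call a frame $M$ *regular* if we are given orthonormal coordinates and numbers $s_1,s_2,s_3$ such that the $i$th coordinate of each column has modulus at most $s_i$, and

$$
s_1s_2s_3=|\det M|,\qquad s_i\le K,\qquad 1/s_i\lessapprox1 .
$$

Put $\lambda=(\theta/4)^4$ and $\ell=10^4/\lambda$. Let $q_i$ be the least power of two that is at least $\ell^2\max(s_i,1)$. The *cells* of $M$ are the sets $\prod_i[k_i\ell/q_i,(k_i+1)\ell/q_i)$, $k\in\mathbb Z^3$, in these coordinates. Cells meeting the unit ball have distinct labels $k$ in $\mathbb G$, and

$$
|\mathbb G|\lessapprox|\det M|\lessapprox L^3 .
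\tag{7}
$$

**Lemma D.2.** *Let $M$ be a regular frame, and let $Z_i\subseteq\Pi_i(M,c_0)$ be sets with constant-time membership tests, all chosen independently of $R_*$. Let $1/p\lessapprox1$. In time $\lessapprox dL^3$ one can produce a list of pairs (cell, rotation) such that the following holds with probability at least $1-p$. Whenever $|t|\le1$, $R\in\mathcal R$ and $|h_{Z_i}(t,R)|\ge\theta/4$ for $i=1,2,3$, the list contains the cell of $t$ paired with $R$.*

*Proof.* Put $Z_4=Z_1$. For independent $u_1,\dots,u_4\sim\mu$, define

$$
\zeta=u_1+\dots+u_4,\qquad \nu=\lfloor\ell\zeta\rfloor\in\mathbb G,\qquad Y_R=\prod_{j=1}^41_{Z_j}(u_j)\,y_R(u_j).
$$

By (4), $\mathbb E|Y_R|^2\le1$ and $\mathbb E[Y_Re(t\cdot\zeta)]=h_{Z_1}^2h_{Z_2}h_{Z_3}(t,R)$. Let $Y_R'$ equal $Y_R$ when $|Y_R|\le8/\lambda$, and zero otherwise. Then $\mathbb E|Y_R-Y_R'|\le\lambda/8$.

If $Y_R\ne0$, then $|\zeta_i|\le16s_i$. In this range each value of $\nu$ comes from a single cube of volume $\ell^{-3}$. Also, if $|t|\le1$ and $t$ lies in cell $k$, then

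$$
|e(t\cdot\zeta)-\chi_k(\nu)|\le2\pi(48+2\sqrt3)/\ell\le\lambda/8 .
$$

Draw $S=|\mathbb G|+\lceil C\lambda^{-4}\log(|\mathbb G||\mathcal R|/p)\rceil$ quadruples once, and use them for all rotations. Let $H_R(k)$ be the empirical mean of $Y_R'\chi_k(\nu)$. Every required pair $(k,R)$ has $|\mathbb EH_R(k)|\ge3\lambda/4$. By Hoeffding's inequality, with probability at least $1-p/3$ they all have $|H_R(k)|\ge\lambda/2$.

Preprocess the sampled values of $\nu$ once. For each $R$, apply Lemma D.1 to the numbers $\lambda Y_R'/8$, evaluated on demand, with $\alpha=\lambda^2/16$ and failure probability $p/(3|\mathcal R|)$. The total time is

$$
\lessapprox d\Big(S+|\mathcal R|+\sum_{R\in\mathcal R}\sum_k|H_R(k)|^2\Big).
$$

For fixed $R$, the variance of $H_R(k)$ is at most $1/S$. Let $\Phi_R$ be as in Lemma A.2 for the sets $Z_j$. Parseval's identity and Cauchy–Schwarz give

$$
\mathbb E\sum_k|H_R(k)|^2
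\le1+|\mathbb G|\sum_{Q}\Big(\int_Q\Phi_R\Big)^2
\le1+|\mathbb G|\,\ell^{-3}\|\Phi_R\|_2^2,
$$

where $Q$ runs over the grid cubes of side $1/\ell$.

Each $R\in\mathcal R$ is Haar distributed. By Lemma A.2 and (7), the mean of the right side is $\lessapprox1$. Markov's inequality bounds the total time by $\lessapprox dL^3$, except with probability $p/3$. We stop the computation if it exceeds this bound. ∎

## E Orientation pooling

### E.1 Frequency sampling

Let $\mathcal P$ consist of the intersections of at most six open or closed half-spaces. It contains $\emptyset$, $\mathbb R^3$ and all parallelepipeds. Put $\mathcal W=\{Q\setminus P:P,Q\in\mathcal P\}$.

Draw a set $V$ of $m$ independent points from $\mu$. With $\rho=\theta/200$, define

$$
\phi_{t,R}(v)=y_R(v)\,1_{\{|y_R(v)|\le16/\theta\}}\,e\big(\rho\lfloor t\cdot v/\rho\rfloor\big),
\qquad
\bar h_W(t,R)=\frac1m\sum_{v\in V\cap W}\phi_{t,R}(v).
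$$

**Lemma E.1.** *For a suitable $m\lessapprox1$, the following hold with probability at least $0.98$:*

1. *$|\bar h_{W\cap P}-h_{W\cap P}|\le\theta/4$ on $\mathcal T\times\mathcal R$, for all $W\in\mathcal W$ and $P\in\mathcal P$;*
2. *each point of $V$ is at distance at least $\delta/(400m^3)$ from the span of any two others.*

*Proof.* By (4), the truncation and the rounding each change the mean by at most $\theta/16$.

We use the Vapnik–Chervonenkis inequality [24, Theorem 12.5]. If a class of sets cuts out at most $s(m)$ subsets of any $m$ points, then its empirical and true measures differ uniformly by at most $x$, except with probability $8s(m)\exp(-mx^2/32)$.

Fix $(t,R)$. Apply the inequality to the sets $W\cap P\cap\{\psi>r\}$, where $r\ge0$ and $\psi$ is one of $\pm\operatorname{Re}\phi_{t,R}$, $\pm\operatorname{Im}\phi_{t,R}$. Here $s(m)=m^{O(1)}$. Take $x=\theta^2/512$ and integrate over $0\le r\le16/\theta$. The sampling error is then at most $\theta/8$. A union bound over $(t,R)$ gives the first item with probability $0.99$, for $m=O(\theta^{-4}\log(|\mathcal T||\mathcal R|/\theta))$.

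The second item follows from (5) and a union bound over triples. ∎

We assume both items from now on. Enumerating the half-space subsets of $V$ gives, in time $m^{O(1)}$, a subfamily $\mathcal W^*\subseteq\mathcal W$ of size $m^{O(1)}$ that cuts out the same subsets of $V$ as $\mathcal W$.

### E.2 Local reconstruction

For $I\subseteq V$ with $|I|\ge3$, define the *greedy triple* $\tau(I)=(v_1,v_2,v_3)$ by taking as $v_i$ the point of $I$ farthest from the span of the earlier ones. Ties are broken by a fixed order on $V$. We give every three-element set $\tau\subseteq V$ its greedy order, and write $M_\tau$ for the resulting frame.

Let $I_\tau$ consist of $\tau$ and all points that lose to $v_i$ at step $i$ for each $i=1,2,3$. Then

$$
\tau(I)=\tau\iff\tau\subseteq I\subseteq I_\tau .
\tag{8}
$$

Let $s_i$ be the distance attained at step $i$. In the Gram–Schmidt coordinates of $\tau$, the $i$th coordinate of each $v\in I_\tau$ has modulus at most $s_i$. Together with Lemma E.1, this shows that $M_\tau$ is regular. Back substitution gives $v=\sum_ix_iv_i$ with $|x_3|\le1$, $|x_2|\le2$ and $|x_1|\le4$. Thus

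$$
I_\tau\subseteq P_\tau:=M_\tau[-4,4]^3 .
$$

Consequently, every frame $M'$ with columns in $I_\tau$ satisfies

$$
M'[-r,r]^3\subseteq M_\tau[-12r,12r]^3\qquad(r>0).
\tag{9}
$$

Call a frame $M$ with columns in $V$ *active* at $(t,R)$ if, for each $i$, some $W\in\mathcal W$ has $|\bar h_{W\cap\Pi_i(M,c)}(t,R)|\ge\theta/2$. It suffices to test $W\in\mathcal W^*$.

For $I\subseteq V$, let $\mathcal A(I)$ be the set of columns of the active frames whose columns all lie in $I$. Define

$$
\tilde h_I(t,R)=
\begin{cases}
0,&\mathcal A(I)=\emptyset,\\
\operatorname{Re}\bar h_{P_\sigma}(t,R)\ \text{ with }\sigma=\tau(\mathcal A(I)),&\text{otherwise.}
\end{cases}
$$

One value of $\tilde h_I$ can be computed in time $dm^{O(1)}\lessapprox d$.

**Lemma E.2.** *On $\mathcal T\times\mathcal R$ we have $|\tilde h_V-\operatorname{Re}h_{\mathbb R^3}|\le2\epsilon$.*

*Proof.* Fix $(t,R)$. Let $P=P_{\tau(\mathcal A(V))}$, or $P=\emptyset$ if no frame is active. In both cases $\mathcal A(V)\subseteq P$.

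Suppose $|h_{\mathbb R^3\setminus P}|\ge\epsilon$. Lemma C.1 gives parallelepipeds with $|h_{Q_i\setminus P}|\ge\theta$, and so $|\bar h_{Q_i\setminus P}|\ge3\theta/4$. In particular, there are points $v_i\in V\cap(Q_i\setminus P)$. They form a frame $M$ with $Q_i\subseteq\Pi_i(M,c)$, which is therefore active. This contradicts $\mathcal A(V)\subseteq P$.

Hence $|h_{\mathbb R^3}-h_P|<\epsilon$. Finally, $|h_P-\bar h_P|\le\theta/4\le\epsilon$. ∎

### E.3 Summation over rotations

**Proposition E.3.** *After preprocessing in time $\lessapprox dL^3$, the following hold with probability at least $0.9$. The bound of Lemma E.2 is valid. Moreover, for any function $\Psi(x,R)$ computable in constant time, all the sums*

$$
\sum_{R\in\mathcal R}\Psi\big(\tilde h_V(t,R),R\big),\qquad t\in\mathcal T,
$$

*can be computed exactly in total time $\lessapprox dL^3$.*

*Proof.* **Inclusion–exclusion.** Fix $(t,R)$ and put $\Gamma(I)=\Psi(\tilde h_I(t,R),R)$. By Möbius inversion, there are unique numbers $\gamma(I)$ with $\Gamma(I)=\sum_{I'\subseteq I}\gamma(I')$.

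Since $\Gamma(I)=\Psi(0,R)$ for $|I|\le2$, we have $\gamma(\emptyset)=\Psi(0,R)$ and $\gamma(I)=0$ for $|I|=1,2$. Group the remaining sets by their greedy triples, using (8). This gives

$$
\Gamma(V)=\Psi(0,R)+\sum_\tau T_\tau(t,R),
\qquad
T_\tau=\sum_{\tau\subseteq I\subseteq I_\tau}\gamma(I)=\sum_{J\subseteq\tau}(-1)^{|J|}\,\Gamma(I_\tau\setminus J).
\tag{10}
$$

There are at most $m^3$ triples, so it suffices to sum one term $T_\tau$ over $R$.

**Support of a term.** Suppose $v_i\in\tau$ belongs to no active frame with columns in $I_\tau$. Removing $v_i$ then leaves $\mathcal A(I)$ unchanged for every $I\subseteq I_\tau$, and the eight terms of $T_\tau$ cancel in pairs.

Hence, if $T_\tau(t,R)\ne0$, each $v_i$ belongs to such an active frame $M_i'$. There are therefore sets

$$
Z_i=W_i\cap\big(v_i+M_i'[-c,c]^3\big),\qquad W_i\in\mathcal W^*,
$$

with $|\bar h_{Z_i}(t,R)|\ge\theta/2$, and so $|h_{Z_i}(t,R)|\ge\theta/4$. By (9), $Z_i\subseteq\Pi_i(M_\tau,c_0)$.

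There are $m^{O(1)}$ possible triples $(Z_1,Z_2,Z_3)$, and their collection depends only on $V$, which is independent of $R_*$. Apply Lemma D.2 to each of them, choosing $p=m^{-O(1)}$ so that the total failure probability over all $\tau$ is at most $0.01$. Merge the lists and remove duplicates. We obtain $\lessapprox L^3$ pairs (cell of $M_\tau$, rotation), outside which $T_\tau$ vanishes.

**Dependence on the position.** By (9), all the sets used to evaluate $T_\tau$ lie in $M_\tau[-48,48]^3$. Thus $T_\tau$ depends on $t$ only through the integers

$$
\lfloor t\cdot v/\rho\rfloor,\qquad v\in V\cap M_\tau[-48,48]^3 .
$$

Sort $\mathcal T$ into classes by these integers and by the cell. The classes do not depend on $R$.

Each such $v$ has $i$th coordinate at most $144s_i$ in modulus. So $t\cdot v$ varies on a cell by at most $432/\ell<\rho$, and $v$ cuts the cell by at most one plane. A cell therefore contains $O(m^3)$ classes.

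**Accumulation.** For each listed pair and each class in its cell, evaluate $T_\tau$ at one representative and add the value to a counter for that class. Then give each $t\in\mathcal T$ the counter of its class. This computes $\sum_RT_\tau(t,R)$ for all $t$ in time $\lessapprox dL^3$. ∎

### E.4 Hard maximum

*Proof of Theorem 4.1.* Number the rotations of $\mathcal R$. For $1\le j\le\log_2|\mathcal R|+2$, form a subset $\mathcal R_j$ by keeping each rotation independently with probability $2^{-j}$. For every multiple $r$ of $\epsilon$ in $[-3,3]$, apply Proposition E.3 to

$$
\Psi(x,R)=1_{\{x\ge r\}}1_{\{R\in\mathcal R_j\}},
$$

and to this function multiplied by the index of $R$. Whenever the first sum equals $1$ at a point $t$, the second identifies a rotation. Record it as a candidate for $t$.

Fix $t$, and let $r$ be the highest level reached by $\tilde h_V(t,\cdot)$. Suppose that $s\ge1$ rotations reach it. Some $j$ has $x=s2^{-j}\in[1/4,1/2]$. Exactly one of these rotations lies in $\mathcal R_j$ with probability at least $x(1-x)\ge3/16$. By Lemmas B.1 and E.2, that rotation satisfies $h(t,R)\ge h^*(t)-C\epsilon$.

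Repeat the whole construction independently $O(\log N)$ times, discarding any run that exceeds its time bound. With probability at least $1-1/(2N)$, every voxel of every block then has a good candidate. Each voxel has $\lessapprox1$ candidates.

Estimate $\operatorname{Re}h_{\mathbb R^3}$ at all candidates within $\epsilon$, using (4), fresh samples and a median of means. This takes $\lessapprox d$ operations per candidate, with total failure probability at most $1/(2N)$. Return the best candidate and its estimate, multiplied by the norms removed in Appendix B.

Both errors are $O(\epsilon)E(\Delta)$. Each of the $O(N^3/L^3)$ blocks costs $\lessapprox dL^3$. Rescaling $\epsilon$ by a constant completes the proof. ∎

*Proof of Corollary 4.2.* Center the grid of $g$ at the origin. Subdivide the voxels by an odd integer factor of order $\epsilon^{-2}$ in each direction. By the argument for (3), rounding a translation to the finer grid changes the correlation by $O(\epsilon)\|f\|_2\|g\|_2$. Pad the data with zeros so that its grid contains every translation with possible overlap. Apply Theorem 4.1 and return the pose with the largest $H(\Delta)$, noting that $E(\Delta)\le\|f\|_2\|g\|_2$. ∎

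## F Limitation of high-precision pooling

*Proof of Theorem 4.4.* After shifting the entries, padding, and changing $U$ by a constant factor, we may assume that $n=q^3$ and that all entries lie in $[U,2U]$. Write the indices in base $q$. It suffices to compute

$$
S(k)=\max_{i+j=k}(A_i+B_j),\qquad i,j\in\{0,\dots,q-1\}^3,\quad k\in\{0,\dots,2q-2\}^3 .
$$

The original convolution follows by maximizing over all $k$ with the same value of $k_1+qk_2+q^2k_3$.

Let the first channel $f_1$ equal $A_i$ on the block of $3\times3\times3$ voxels centered at $4i$, and zero elsewhere. Define $f_2$ from $B$ in the same way. For an integer $0\le s\le4q$, let $O_s$ be the voxel centered at $s\mathbf e_1$, and take the filter $g_s=(1_{O_s},1_{-O_s})$. We can take $N=L=O(q)$. The response at $\Delta=2k$ is

$$
h_s(2k,R)=\int_{R^{-1}O_s}\big[f_1(2k+r)+f_2(2k-r)\big]\,dr .
$$

Reflection in the point $2k$ sends the block at $4i$ to the block at $4(k-i)$. The integrand is therefore either $A_i+B_{k-i}$ for an admissible $i$, or at most $2U\le S(k)$. Hence $h_s(2k,R)\le S(k)$.

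Conversely, let $i$ attain $S(k)$, and let $s$ be the integer nearest to $|4i-2k|$. Some rotation places the center of $R^{-1}O_s$ within $1/2$ of $4i-2k$. Since $1/2+\sqrt3/2<3/2$, the whole cube $2k+R^{-1}O_s$ lies in the block at $4i$. Thus

$$
S(k)=\max_sh_s^*(2k).
$$

Here $E(\Delta)=O(Uq^{3/2})$, so an accuracy $\epsilon$ of order $1/(Uq^{3/2})$ determines the integers $S(k)$ by rounding. We use $O(q)$ filters, repeating each call $O(\log q)$ times and taking medians. The total time is

$$
q^{\kappa+1}\log^{O(1)}(qU)=n^{(\kappa+1)/3}\log^{O(1)}(nU).\qquad∎
$$
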